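# A Short Regret Analysis for Recovering Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the lookahead regret bounds of Pike-Burke and Grünewälder (2018) for recovering bandits. One elementary argument covers both UCB and Thompson Sampling, with constants that depend only on the noise level. For UCB we obtain the stated bound at every lookahead depth $d$. For Thompson Sampling we slightly improve the rate derived in the original proof, which differs from the rate displayed in the original theorem. We prove the displayed rate when all leaves of the lookahead tree share one Gaussian draw, and show that it is false when their draws are independent.

## 1. Introduction

In a multi-armed bandit problem, a learner chooses repeatedly among $K$ arms and sees only the rewards of the arms it chooses. The classical model gives each arm a fixed mean. This is a poor description of, say, a music service, where a listener who enjoyed a song may need a break before enjoying it again. Recovering bandits (Pike-Burke and Grünewälder, 2018) let the mean reward of an arm be an unknown function of the time since its last play. Their algorithms place Gaussian process (GP) priors on these functions and plan $d$ plays at a time.

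The original analysis treats its two algorithms separately. It uses the Borell–TIS inequality, a play-by-play recursion for posterior variances, and a division of the leaves into saturated and unsaturated ones. We need none of these. Our proof has three steps:

1. Computing one determinant in two ways controls the posterior variances of all the selected plans.
2. Plans with large variance are so rare that they can be charged the largest possible regret.
3. Comparing the selected plan with the greedy plan and the UCB plan bounds its regret, for both algorithms at once.

## 2. Related Work

The closest work is the conference version of the original paper (Pike-Burke and Grünewälder, 2019). It uses wider confidence bounds and a different sampler, and its bound for repeated plays has $\log((K|\mathcal Z|)^dT)$ in place of $\log(K^dT|\mathcal Z|)$. Both versions use the variance recursion, and both bound the variance of a sum of $d$ rewards by three times the sum of their variances. That step fails for large $d$. With two arms and the constant kernel $1$, the first plan has variance at least $d^2/2$, while the individual variances sum to $d$. Our proof avoids this step.

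Several of our ingredients are known. Srinivas et al. (2010) bounded posterior variances by a log-determinant. Nika et al. (2021) and Sandberg et al. (2025) use a block form of that argument, at the cost of an eigenvalue factor that can be as large as the block. Takemura et al. (2021) and Takeno and Iwazaki (2026) avoid such losses for bounded rewards by counting high-variance plays separately. The latter also truncate the Thompson Sampling bonus inside the expectation. We use both ideas.

Integrating the overshoot of a confidence bound is due to Russo and Van Roy (2014). Optimism with constant probability comes from Agrawal and Goyal (2013), and Abeille and Lazaric (2017) use it without saturated arms. Sharing one random multiplier among all confidence widths is the RandUCB rule of Vaswani et al. (2020). Our contributions are the combined argument, the use of the recovery dynamics in Lemma 5, and the counterexample in Proposition 2.

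## 3. Problem Definition

There are $K\ge2$ arms. Each arm has an *age* in $\mathcal Z=\{0,\dots,z_{\max}\}$, which returns to $0$ when the arm is played and otherwise grows by one. The initial ages are fixed and distinct, and an arm of age $z_{\max}$ has to be played. Playing arm $j$ at age $z$ gives $f_j(z)$ plus independent $\mathcal N(0,\sigma^2)$ noise.

The functions $f_j$ are independent centered GPs with kernel $k$. As in the original analysis, $v:=\max_z k(z,z)\le1$. Given the history, the $f_j$ remain independent GPs. If arm $j$ has been observed at ages $\mathbf z$, its posterior kernel is
$$
k(z,z')-k(z,\mathbf z)\big(k(\mathbf z,\mathbf z)+\sigma^2\mathbf I\big)^{-1}k(\mathbf z,z'). \tag{1}
$$

We assume $T\ge K|\mathcal Z|$ and that the lookahead fits in the horizon, $1\le d\le T$. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ depending only on $\sigma$.

## 4. Defining the Regret

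Time is divided into *blocks* of $d$ plays, numbered $h=1,\dots,H$, where $H=\lfloor T/d\rfloor+1$. Thus $Hd\le2T$.

The ages at the start of a block form the root of a lookahead tree. Its leaves are the at most $K^d$ permitted sequences of $d$ arms. Let $M_h(i)$ be the sum of the values $f_j(z)$ along the path to leaf $i$, and let $I_h$ be the selected leaf. The $d$-step lookahead regret is
$$
\mathbb E[R_T^{(d)}]=\sum_{h=1}^H\mathbb E[r_h],\qquad r_h=\max_iM_h(i)-M_h(I_h).
$$
The case $d=1$ is the instantaneous regret.

## 5. Gaussian Process Recovery

The kernel enters the bounds through the maximal information gain
$$
\gamma_T=\max_{n\le T}\ \max_{\mathbf z\in\mathcal Z^n}\ \tfrac12\log\det\big(\mathbf I+\sigma^{-2}k(\mathbf z,\mathbf z)\big).
$$
If the arms have different kernels, the proof is unchanged once $v$ and $\gamma_T$ are maximized over the arms.

### 5.1 $d$-step Lookahead Algorithms

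Given the history before block $h$, the variable $M_h(i)$ is Gaussian. Denote its mean by $\eta_h(i)$ and its standard deviation by $\varsigma_h(i)$. Both algorithms select
$$
I_h=\arg\max_i\ \big\{\eta_h(i)+a_h\,\varsigma_h(i)\,\xi_h(i)\big\},
$$
with a fixed rule for ties. We call the expression in braces the *score* of leaf $i$.

- **$d$RGP-UCB** has $a_h^2=2\log(K^d(hd)^2|\mathcal Z|)$ and $\xi_h(i)=1$.
- **$d$RGP-TS** has $a_h^2=3\log(K^d(hd)^2|\mathcal Z|)$. Given the history, each $\xi_h(i)$ is standard normal, and the vector $\xi_h$ is independent of the $f_j$.

These $a_h$ are the original parameters $\alpha_t$ and $\rho_t$ at $t=(h-1)d+1$. As in Appendix C of the original paper, $\rho_t$ multiplies the standard deviation. The original algorithm specifies the law of each leaf's sample, and we allow any joint law across leaves, including the natural choice of independent draws.

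**Theorem 1** *Let $L=\log(K^dT|\mathcal Z|)$. Then*

*(i) $\mathbb E[R_T^{(d)}]\lesssim\sqrt{KT\gamma_TL}$ for $d$RGP-UCB.*

*(ii) $\mathbb E[R_T^{(d)}]\lesssim\kappa\sqrt{KT\gamma_TL}$ for $d$RGP-TS, where $\kappa^2=\max_h\mathbb E[\max_i\xi_h(i)^2]$. For every joint law $\kappa^2\le6d\log K$, and $\kappa=1$ if the leaves share one draw.*

The proof is in Appendices A and B.

Part (i) is the original Theorem 1(i). For Thompson Sampling, the original paper contains two different rates. Its proof ends with
$$
O\big(L\sqrt{KT\gamma_T}\big), \tag{2}
$$
whereas its theorem displays
$$
O\big(\sqrt{dKT\gamma_T\log(T|\mathcal Z|)}+\sqrt{d\log K}\big). \tag{3}
$$

Part (ii) implies (2) for every joint law, because $d\log K\le L$. It implies (3) for a shared draw, because $L\le2d\log(T|\mathcal Z|)$. It also implies (3) for every joint law when $K$ is fixed and $T\ge K^d$. We do not prove (3) for independent draws in general, because it is false.

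**Proposition 2** *Let $K=2$, $\sigma=1$, $k\equiv1$, $|\mathcal Z|=2d$ and $T=\lfloor d^2/\log d\rfloor$. For all large $d$, $d$RGP-TS with independent draws has $\mathbb E[R_T^{(d)}]\ge T/100$.*

The proof is in Appendix C. In this example $\gamma_T=\frac12\log(1+T)$, so (3) is $O(d^{3/2}\sqrt{\log d})=o(T)$. Theorem 1(ii) gives $O(d^2)$, which is tight here up to a factor $\log d$.

### 5.2 Instantaneous Algorithms

The case $d=1$ of Theorem 1 reads as follows.

**Corollary 3** *The instantaneous regret is $O(\sqrt{KT\gamma_T\log(TK|\mathcal Z|)})$ for $1$RGP-UCB and for $1$RGP-TS with a shared draw. For any other joint law, the bound holds with an extra factor $\sqrt{\log K}$.*

## 6. Conclusion

Three short lemmas give the lookahead regret bounds for both algorithms, uniformly in $d$. With independent draws, inflated Thompson Sampling can pay a factor of nearly $d$, where UCB pays at most $\sqrt d$. We have not determined whether the factor $\sqrt{\log K}$ in Corollary 3 is necessary.

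## References

M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.

S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

R. A. Horn and C. R. Johnson. *Matrix Analysis*, second edition. Cambridge University Press, 2013.

A. Nika, S. Elahi and C. Tekin. Contextual combinatorial bandits with changing action sets via Gaussian processes. arXiv:2110.02248, 2021.

C. Pike-Burke and S. Grünewälder. Recovering bandits. Workshop version, 2018.

C. Pike-Burke and S. Grünewälder. Recovering bandits. *NeurIPS*, 2019. arXiv:1910.14354.

D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4):1221–1243, 2014.

J. Sandberg, N. Åkerblom and M. Haghir Chehreghani. Bayesian analysis of combinatorial Gaussian process bandits. *ICLR*, 2025.

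N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura and K. Kawarabayashi. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. arXiv:2101.07957, 2021.

S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.

S. Vaswani, A. Mehrabian, A. Durand and B. Kveton. Old dog learns new tricks: randomized UCB for bandit problems. *AISTATS*, 2020.

## Appendix A. Preliminaries

We use four facts about a standard normal variable $X$:
$$
\mathbb P(X\ge1)\ge\tfrac17,\qquad \mathbb E|X|\le1,\qquad \mathbb E e^{X^2/4}=\sqrt2,\qquad \mathbb E(X-a)^+\le e^{-a^2/2}\quad(a\ge0).
$$
We also use Fischer's inequality: the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks (Horn and Johnson, 2013, Section 7.8).

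Write $s_h=\varsigma_h(I_h)$. Call block $h$ *wide* if $s_h>(1+\sigma)\sqrt d$, and *narrow* otherwise. Let $B$ be the number of wide blocks.

**Lemma 4** *On every run, $\sum_{h\text{ narrow}}s_h^2\lesssim dK\gamma_T$ and $B\lesssim K\gamma_T$.*

**Proof** Fix the $Hd$ arm–age pairs played in the run. Let $G$ be their prior covariance matrix, and put $A=\mathbf I+\sigma^{-2}G$.

Eliminate the blocks of $A$ in time order. By (1), the $h$th pivot is the Schur complement $\mathbf I+\sigma^{-2}\Sigma_h$, where $\Sigma_h$ is the posterior covariance matrix, before block $h$, of the $d$ values played in that block. Since $s_h^2=\mathbf 1^\top\Sigma_h\mathbf 1$, this positive semidefinite matrix has an eigenvalue of at least $s_h^2/d$.

Alternatively, split the $Hd\le2T$ plays into at most $2K$ groups, each containing at most $T$ plays of a single arm, and apply Fischer's inequality. The two computations give
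$$
\sum_{h=1}^H\log\Big(1+\frac{s_h^2}{d\sigma^2}\Big)\le\log\det A\le4K\gamma_T .
$$
Both claims follow, since $\min\{x,(1+\sigma)^2\}\lesssim\log(1+x/\sigma^2)$ for $x\ge0$. ∎

Let $S$ be the largest absolute value of the sum of the $f_j(z)$ along a $d$-step path, over all roots and paths. No block has regret above $2S$. The next lemma balances the number of wide blocks against this cost.

**Lemma 5** *Let $m=d+|\mathcal Z|^{1/3}$. Then $B\le4T/m$ on every run, and $\mathbb E[S^2]\lesssim dm\log K$.*

**Proof** Call a play a *repeat* if its arm appeared earlier on the same $d$-step path. The ages at the repeats of any one arm sum to less than $d$.

Consider the path selected in block $h$. Its non-repeats involve distinct, hence independent, arms, so their sum has posterior standard deviation at most $\sqrt d$. A value $f_j(z)$ observed at least $d$ times has posterior variance at most $\sigma^2/d$. If this applies to all the repeats, the triangle inequality gives $s_h\le\sqrt d+d\cdot\sigma/\sqrt d$, so the block is narrow.

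Each wide block therefore plays a pair $(j,z)$ with $z<d$ that was observed fewer than $d$ times before the block. Hence $B\le Kd^2$. Also $Bd\le2T$, so
$$
B^3|\mathcal Z|\le Kd^2\,(2T/d)^2\,|\mathcal Z|\le4T^3 .
$$
Thus $Bm\le2T+4^{1/3}T\le4T$.

For the second claim we add weights to the usual proof of the Gaussian maximal inequality (Devroye and Lugosi, 2001, Lemma 2.2). Put
$$
W=\log\sum_{j,z}\exp\Big(\frac{f_j(z)^2}{4}-\frac{z^{1/3}}{K}\Big),\qquad\text{so that}\qquad f_j(z)^2\le4W+\frac{4z^{1/3}}K .
$$
Since $\sum_ze^{-z^{1/3}/K}\le1+\int_0^\infty e^{-x^{1/3}/K}dx=1+6K^3$, Jensen's inequality gives $\mathbb EW\le\log(10K^4)$.

Along any path, each arm contributes at most $m$ to the sum of the $z^{1/3}$: at most $|\mathcal Z|^{1/3}$ from its first play and at most $d$ from its repeats. By Cauchy–Schwarz, $S^2\le d(4dW+4m)$. Taking expectations and using $d\le m$ completes the proof. ∎

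## Appendix B. Theoretical Results for $d$RGP-UCB and $d$RGP-TS

**Lemma 6** *For either algorithm, let $b_h=a_hs_h|\xi_h(I_h)|$. Then*
$$
\mathbb E[r_h]\le\frac{\sqrt v}{h^2}+15\,\mathbb E\big[b_h\,\mathbb I\{h\text{ narrow}\}\big]+30\,\mathbb E\big[S\,\mathbb I\{h\text{ wide}\}\big].
$$

**Proof** Condition on the history before block $h$ and drop the index $h$. Let $\Delta(i)=\mathbb E[\max_{i'}M(i')]-\eta(i)$ and $D=2\,\mathbb ES$, so that $\Delta(i)\le D$ for all $i$. Since $I$ is independent of the $f_j$, we have $\mathbb Er=\mathbb E\Delta(I)$.

Let $g$ be the greedy leaf, which maximizes $\eta$, and let $u$ be the UCB leaf, which maximizes $\eta+a\varsigma$. Put
$$
w=\eta(u)+a\varsigma(u)-\eta(g)\ \ge\ a\varsigma(g).
$$
Every leaf has $\eta(i)+a\varsigma(i)\le\eta(g)+w$ and $\varsigma(i)\le d\sqrt v$. Therefore
$$
\mathbb E[\max_iM(i)]-\eta(g)-w\le\sum_i\mathbb E\big(M(i)-\eta(i)-a\varsigma(i)\big)^+\le K^dd\sqrt v\,e^{-a^2/2}\le\frac{\sqrt v}{h^2}=:\varepsilon .
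$$

*Compare $I$ with $g$.* The score of $I$ is at least that of $g$, so $\eta(I)+b\ge\eta(g)-w|\xi(g)|$. Hence $\Delta(I)\le\varepsilon+b+(1+|\xi(g)|)w$. Since also $\Delta(I)\le D$, we may truncate both $b$ and $w$:
$$
\Delta(I)\le\varepsilon+\min\{b,D\}+(1+|\xi(g)|)\min\{w,D\}. \tag{4}
$$

*Compare $I$ with $u$.* With probability at least $1/7$ we have $\xi(u)\ge1$. On this event $\eta(I)+b\ge\eta(g)+w$, and so $b\ge w$. As $w$ and $D$ are fixed by the history,
$$
\min\{w,D\}\le7\,\mathbb E\min\{b,D\}.
$$

Taking expectations in (4) now gives $\mathbb Er\le\varepsilon+15\,\mathbb E\min\{b,D\}$. Bound the minimum by $b$ if the block is narrow and by $D$ if it is wide. Given the history, being wide depends only on $\xi$, so $D\,\mathbb P(\text{wide})=2\,\mathbb E[S\,\mathbb I\{\text{wide}\}]$. Averaging over the history gives the claim. ∎

**Proof of Theorem 1** The definition of $\kappa$ gives $\kappa=1$ for UCB and for a shared draw, and $\kappa\ge1$ in all cases. For any joint law, Jensen's inequality gives
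$$
\mathbb E\max_i\xi_h(i)^2\le4\log\mathbb E\sum_ie^{\xi_h(i)^2/4}\le4\log(\sqrt2K^d)\le6d\log K .
$$

Summing Lemma 6 over the blocks,
$$
\mathbb E[R_T^{(d)}]\le2\sqrt v+15\,\mathbb E\sum_{h\text{ narrow}}b_h+30\,\mathbb E[BS].
$$
The first term is $\lesssim\sqrt{\gamma_T}$, because $v\le1$ and $\gamma_T\ge\frac12\log(1+v/\sigma^2)$.

For the second term, $a_h\le a_H\lesssim\sqrt L$. By Cauchy–Schwarz and Lemma 4,
$$
\mathbb E\sum_{h\text{ narrow}}b_h\le a_H\sqrt{H\kappa^2}\,\Big(\mathbb E\sum_{h\text{ narrow}}s_h^2\Big)^{1/2}\lesssim\kappa\sqrt{KT\gamma_TL}.
$$

For the third term, multiplying the bounds on $B$ in Lemmas 4 and 5 gives $B^2\lesssim KT\gamma_T/m$ on every run. Hence
$$
\mathbb E[BS]\lesssim\sqrt{KT\gamma_T/m}\,\sqrt{dm\log K}\le\sqrt{KT\gamma_TL}.
$$
Adding the three terms proves both parts. ∎

## Appendix C. A Lower Bound for Independent Draws

This appendix is not used in the proof of Theorem 1.

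**Proof of Proposition 2** Here $f_j\equiv\theta_j$ for independent standard normal variables $\theta_1,\theta_2$. Fix a block. Let $\mu_1,\mu_2$ be the posterior means at its start, and let $\tau\ge(1+T)^{-1/2}$ be the larger of the two posterior standard deviations. Every leaf has $\varsigma(i)\le d\tau$, and the means of any two leaves differ by at most $d|\mu_1-\mu_2|$.

All $2^{d-2}$ sequences that play the older arm first and the other arm second are permitted. At least half of them play an arm of standard deviation $\tau$ at least $d/2$ times. So at least $2^{d-3}$ leaves have $\varsigma(i)\ge d\tau/2$.

Call a leaf *lopsided* if it plays some arm at most $d/100$ times. There are at most $2(100e)^{d/100}\le2e^{0.06d}$ lopsided leaves. As $d\to\infty$, each of the following events has probability $1-o(1)$, uniformly over the blocks.

1. Some leaf with $\varsigma(i)\ge d\tau/2$ has $\xi(i)\ge\sqrt d$. Indeed, the draws are independent, each exceeds $\sqrt d$ with probability $e^{-d/2-o(d)}$, and $\log2>1/2$.
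2. Every lopsided leaf has $\xi(i)\le0.4\sqrt d$. By a union bound, this fails with probability at most $2e^{0.06d}e^{-0.08d}$.
3. $|\mu_1-\mu_2|<0.1\,d\tau$. This follows from Markov's inequality, since $\mathbb E(\mu_1-\mu_2)^2\le2$ and $d\tau\ge d/\sqrt{1+T}\to\infty$.

Suppose all three events occur. Since $a_h\ge\sqrt d$, the score of the leaf in the first event exceeds that of every lopsided leaf by at least
$$
(0.5-0.4)\,a_h\,d^{3/2}\tau-d|\mu_1-\mu_2|>0 .
$$
So the selected leaf plays the worse arm more than $d/100$ times, while the best leaf plays it at most once. Thus $r_h\ge(d/100-1)|\theta_1-\theta_2|$ with probability $1-o(1)$.

We always have $r_h\ge0$, and $\mathbb E|\theta_1-\theta_2|=2/\sqrt\pi>1$. By Cauchy–Schwarz, discarding an event of probability $o(1)$ changes this expectation by $o(1)$. Hence $\mathbb E[r_h]\ge d/100$ in every block once $d$ is large. Summing over the $H\ge T/d$ blocks gives the result. ∎
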